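# THE SOLUTIONS OF AN INTEGER CUBIC PROGRAM

Claude

*Autonomous unpublished manuscript*

Let a rational cubic polynomial, in any number of variables, be bounded below on the integer points of a rational polyhedron. Its minimizers are shown to lie in finitely many families built from linear manifolds and from units of cubic extensions of totally real fields. If the program is held fixed and only the right side of some further linear constraints varies, there is a solution of size polynomial in that right side, so an algorithm exists. Both statements fail in degree four. The constants are not effective.

## 1. INTRODUCTION

Frank and Wolfe [9] close their paper with two structural facts. The maximizers of a concave quadratic are cut out of the constraint set by a linear manifold, and a quadratic bounded on a polyhedron reaches its bound. They add Kaplansky's warning about higher degrees. For real variables the second fact turned out to survive in degree three [1].

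For integer variables and rational data the bound is always reached. The questions are then what the solutions look like and how far out one must go to meet one. In degree two the decision problem has short certificates [6]. In degree four the solutions can project onto any recursively enumerable set [13].

In degree three the problem is polynomially solvable in the plane [7] and NP-hard in three variables [16]. Unboundedness has been characterized by Del Pia [5] and can be tested [3]. The paper [3] also shows that solutions may need exponentially many bits when the objective is part of the input. It bounds their length under sufficient conditions, for instance when the zeros of the cubic part on the recession cone form finitely many rational cones. Irrational zeros are the difficulty, and we know of no earlier description that covers them in all dimensions.

Section 2 states two theorems for a rational cubic bounded below on the feasible set. The first describes the solution set. The second bounds a solution when the right side varies. Together they show that such cubics cannot represent an undecidable set, or even the set of squares.

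Section 3 shows that far-out points of low cost stay close to a cone of singular directions of the cubic. In Section 4 the Subspace Theorem forces the cubic to have a continuous symmetry. Section 5 identifies that symmetry with a group of units, and Section 6 deduces the theorems.

Section 7 gives examples and says what is not proved. The facts quoted from elsewhere are collected in Section 8 (the Appendix).

## 2. THE CUBIC PROBLEM

Let $P\subset\mathbb R^n$ be a rational polyhedron, $X=P\cap\mathbb Z^n$, and $f$ a rational polynomial of degree at most three. **It is assumed throughout that $f$ is bounded below on $X$.** Let $L$ be an integer matrix and $b$ an integer vector.

**PI:** Minimize $f(x)$ subject to $x\in X$.

**PI(b):** Minimize $f(x)$ subject to $x\in X$, $Lx=b$.

Inequalities with a variable right side are covered by adjoining slack variables. A minimizer is called a *solution*. The values of $f$ on $X$ have a common denominator, so a feasible problem has a solution.

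A *cubic pair* consists of a totally real number field $k$ and an extension $K$ of degree three, such that each embedding of $k$ extends to exactly one real embedding of $K$. Let $G(K/k)$ be the group of units of $K$ whose norm to $k$ is $1$. A *unit family* is the set of points

$$x_0+z+\varphi_1(u_1)+\dots+\varphi_s(u_s),\qquad z\in R,\quad u_j\in G(K_j/k_j). \tag{2.1}$$

Here $x_0\in\mathbb Q^n$, $R$ is a subspace of $\mathbb Q^n$, the $K_j/k_j$ are cubic pairs, the maps $\varphi_j:K_j\to\mathbb Q^n$ are linear and injective, and the sum $R+\sum\varphi_j(K_j)$ is direct. For $s=0$ this is a linear manifold.

**THEOREM 1:** For every $c$, the set $\{x\in X\mid f(x)\le c\}$ is the intersection of $X$ with finitely many unit families taken together, on each of which $f$ is constant. In particular this holds for the solution set of PI.

**THEOREM 2:** There is a constant $\kappa$, depending on $f,P,L$, such that whenever PI(b) is feasible it has a solution with

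$$|x|\le(2+|b|)^\kappa .$$

Hence for each fixed $f,P,L$ there is an algorithm that solves PI(b) for all $b$.

**COROLLARY:** For fixed $f,P,L,c$, membership in $\mathcal D=\{Lx\mid x\in X,\ f(x)\le c\}$ is decidable in polynomial time. If $L$ has one row, there are $q,r$ such that $\mathcal D\cap[-N,N]$ is a union of $O((\log N)^r)$ arithmetic progressions of difference $q$. Thus $\mathcal D$ is neither the set of squares nor the set of primes.

The degree cannot be raised. Every recursively enumerable set of natural numbers has the form $\mathcal D$, with $P$ an orthant, $c=0$, and $f$ a sum of squares of quadratics [13].

## 3. SEQUENCES OF FEASIBLE POINTS

Fix a sequence $x=x_\nu$ in $X$ and numbers $M=M_\nu\ge2$. The index is usually omitted. A sequence is *moderate* if its norm is $O(M^\kappa)$ for some $\kappa$. It is *large* if the logarithm of its norm, divided by $\log M$, tends to $+\infty$. Every sequence has a subsequence of one kind or the other, and we pass to subsequences freely. In Sections 3–5 we suppose that $f(x)$ is moderate.

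**NORMALIZATION:** Take a rational affine subspace of least dimension containing infinitely many terms, and discard the other terms. Identify its integer points with $\mathbb Z^n$, placing the origin at a feasible point. If $n=0$ the sequence is constant, so suppose $n\ge1$. Then

$$\text{no proper rational affine subspace contains infinitely many terms.} \tag{3.1}$$

Write $P=\{x\mid a_ix\le\beta_i\}$ with nonzero integer rows $a_i$ and $\beta_i\ge0$. Let $C=\{x\mid a_ix\le0\}\subset P$. By (3.1), $a_ix\to-\infty$ for every $i$.

Extracting limit directions one after another gives $x=\sum_{j\le q}\sigma_jd_j+O(1)$, with orthonormal $d_j$, $\sigma_{j+1}=o(\sigma_j)$ and $\sigma_q\to\infty$. For each $i$, the first nonzero number among $a_id_1,\dots,a_id_q$ exists and is negative. Put $e_j=d_1+\epsilon d_2+\dots+\epsilon^{j-1}d_j$ for a small fixed $\epsilon>0$. Then

$$x=\sum_{j\le q}s_je_j+O(1),\qquad e_j\in C,\quad e_q\in\operatorname{int}C,\quad s_{j+1}=o(s_j),\quad s_q\to\infty. \tag{3.2}$$

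The span $\mathcal E$ of the $e_j$ lies in no rational hyperplane, by (3.1). So $\mathbb Z^n+\mathcal E$ is dense [App. a]. Adding integer vectors close to high multiples of $e_q$ shows that $(C\cap\mathbb Z^n)+\mathcal E$ is dense too.

For a given $j$ we shall write

$$x-\sum_{i<j}s_ie_i=s\,e_j+z,\qquad s=s_j-\sqrt{s_j}. \tag{3.3}$$

Then $|z|=o(s)$, and the distance from $z$ to the complement of $C$ tends to infinity. Hence an affine function that is non-negative on $C\cap\mathbb Z^n$, and not identically zero, eventually exceeds a positive constant at $z$.

Numerical subscripts on a polynomial denote its homogeneous parts.

**RAY LEMMA:**[^1] Let $\psi$ be a real polynomial of degree at most three, bounded below on $C\cap\mathbb Z^n$. Then $\psi_3\ge0$ on $C$. If $d\in C$ and $\psi_3(d)=0$, write

$$\psi(y+\lambda d)=\psi(y)+\lambda g(y)+\lambda^2h(y). \tag{3.4}$$

At every $y\in C\cap\mathbb Z^n$ we have $h(y)\ge0$, and $g(y)\ge0$ if $h(y)=0$.

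[^1]: Compare Proposition 5 of [5], a paper which also works with successive limit directions.

PROOF: The first assertion follows from the rational rays of $C$. The linear part of $h$ is the gradient of $\psi_3$ at $d$. It vanishes on the span of the least face of $C$ containing $d$, since $d$ is a relative interior minimum on that face. That span contains integer vectors $\lambda d+w$ with $\lambda\to\infty$ and $w\to0$ [App. a], and these eventually lie in $C$. Now use

$$\psi(y+w+\lambda d)=\psi(y+w)+\lambda g(y+w)+\lambda^2h(y).\qquad∎$$

**QUADRATIC LEMMA:** Let $g$ be a real polynomial of degree at most two, non-negative on $C\cap\mathbb Z^n$ and bounded along the sequence. Then $g$ is invariant under translation by $\mathcal E$ and is non-negative on $\mathbb R^n$.

PROOF: Suppose $g$ is invariant under $e_1,\dots,e_{j-1}$. By (3.3),

$$g(x)=g(z)+s\,\ell(z)+s^2g_2(e_j),$$

with $\ell$ affine. Boundedness gives $g_2(e_j)=0$, and the Ray Lemma gives $\ell\ge0$ on $C\cap\mathbb Z^n$. Since $g_2\ge0$ on $C$, we have $g(z)\ge-o(s)$. A nonzero $\ell$ would therefore make $g(x)$ unbounded. Thus $g$ is invariant under $e_j$. Non-negativity follows by density. ∎

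**THE LARGE DIRECTIONS:** Let $s_1,\dots,s_p$ be large and the remaining $s_j$ moderate. We claim that for $j\le p$,

$$f(y+\lambda e_j)=f(y)+\lambda g^{j}(y),\qquad g^j\ge0\text{ on }\mathbb R^n,\quad g^j\text{ invariant under }\mathcal E. \tag{3.5}$$

Assume this for smaller indices. With $d=e_j$ we then have $f(sd+z)\le f(x)=o(s)$, so $f_3(d)=0$. Define $g,h$ by (3.4) for $\psi=f$.

Round $z$ at random to a neighboring integer point, with mean $z$. The rounded point lies in $C$, and the expected value of $f$ there is $f(z)+O(1+|z|)$. Hence $f(z)\ge-o(s)$, and

$$g(z)+s\,h(z)\le o(1). \tag{3.6}$$

If $r\in C$ and $h_1(r)=0$, then $f_3(r+\lambda d)=f_3(r)+\lambda g_2(r)$ is non-negative for $\lambda\ge0$, so $g_2(r)\ge0$. Expressing $z$ in generators of $C$ shows that it is within $O(h_1(z))$ of such an $r$. Also $h_1\le h$, since $h(0)\ge 0$. Therefore $g(z)\ge-o(s)(1+h(z))$.

If $h\not\equiv0$, then $h(z)$ stays above a positive constant, and this contradicts (3.6). So $h\equiv0$, and $g\ge0$ on $C\cap\mathbb Z^n$. The function $g$ is invariant under $d$. It is also invariant under $e_i$ for $i<j$, because $\partial_{e_i}g=\partial_dg^i=0$. So $g(x)=g(z)$, which is bounded by (3.6). The Quadratic Lemma now gives (3.5).

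**HOMOGENEOUS FORM:** Put $F(x,\tau)=\tau^3f(x/\tau)$ and $\hat x=(x,1)$, and identify a direction $d$ with $(d,0)$. Let $T$ be the symmetric trilinear form with $T(v,v,v)=F(v)$, and put

$$H_r(v)=T(r,v,v).$$

Call $r$ *singular* if $T(r,r,\cdot)=0$, and *positive* if $r$ is real and $H_r$ is positive semidefinite. We shall often use the fact that

$$T(r,v,\cdot)=0\quad\text{if $r$ is positive, $v$ is real, and }H_r(v)=0 . \tag{3.7}$$

This applies in particular when $v$ is real and singular.

By (3.5), $e_1,\dots,e_p$ are singular and positive, with $g^j(y)=3H_{e_j}(\hat y)$. By (3.7), their sum $e$ is singular and positive too. Let $\Phi$ be the least face of $C$ containing $e$, and let $S$ be its span, a rational subspace.

Let $v$ be a real singular vector in $S$. For small $\epsilon$, the vectors $e\pm\epsilon v$ are singular and lie in $\Phi$. By the Ray Lemma, $H_{e\pm\epsilon v}(\hat x)\ge0$. These two numbers have the bounded sum $2H_e(\hat x)$, so $H_v(\hat x)$ is bounded. The two lemmas therefore show that every singular vector in $\Phi$ is positive.

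Applying (3.7) to $e$ and $e+\epsilon v$ gives $T(v,v',\cdot)=0$ for any two real singular vectors $v,v'\in S$. So these vectors form a subspace. It is the real solution set of rational polynomial equations, and hence has a basis of real algebraic vectors. Its intersection with $\Phi$ is a cone with real algebraic generators $r_1,\dots,r_m$, and it contains $e_1,\dots,e_p$. Writing $H_i=H_{r_i}$, we obtain

$$\begin{gathered}
r_i\text{ positive and real algebraic},\qquad T(r_i,r_j,\cdot)=0,\\
\hat x=\sum t_ir_i+y,\qquad t_i\ge0,\qquad y\ \text{ and }\ \sum t_iH_i(y)\ \text{ moderate}.
\end{gathered} \tag{3.8}$$

The last assertion holds because $F(\hat x)=F(y)+3\sum t_iH_i(y)$.

The *radical* $R=\{v\mid T(v,\cdot,\cdot)=0\}$ is a rational subspace. A point of $R$ with $\tau=1$ is a critical point of $f$ with value zero. There are finitely many critical values, so after adding a rational constant to $f$ we may suppose that $\tau=0$ on $R$. We pass to $\mathbb Q^{n+1}/R$ and drop the generators that become zero.

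Let $U$ be any rational space carrying a form $T$ with zero radical. A sequence in a lattice of $U$ is *conical* if it has a representation (3.8) with nonzero generators. Over $\mathbb C$, the space $U$ has a unique finest decomposition into mutually orthogonal *components* [App. b]. The projection of a conical sequence on a rational orthogonal summand is conical, with the nonzero projected generators.

## 4. THE SYMMETRY

A *derivation* is a linear map $Y$ satisfying

$$T(Yu,v,w)+T(u,Yv,w)+T(u,v,Yw)=0 .$$

**SPLITTING LEMMA:** Let $x$ be conical in $U$, with $Q=\max t_i$ large. Let $G$ be a group of rational automorphisms of $T$ having every generator as an eigenvector. Suppose that no proper $G$-invariant rational subspace contains infinitely many terms. Then there are a real component $W$ and a nonzero subspace $V\subset W$, spanned by real algebraic vectors and contained in the span of the generators, such that:

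(i) $T(V,V,\cdot)=0$, and every real singular vector of $W$ lies in $V$;

(ii) some real derivation of $W$ equals $2$ on $V$ and $-1$ on $W/V$;

(iii) $V$ lies in no rational subspace $N$ with $T(N,N,\cdot)=0$;

(iv) along a subsequence, $\sum t_iH_i$ tends to infinity uniformly on the real unit sphere of $W/V$.

PROOF: **(a) Weights.** We may suppose that $\log(1+t_i)/\log Q\to\omega_i\in[0,1]$. Define a decreasing filtration by

$$U^{\ge\mu}=\operatorname{span}\{r_i\mid\omega_i\ge\mu\}\quad(\mu>0),\qquad
U^{\ge\mu}=\bigcap_{\omega_i>-2\mu}\ker H_i\quad(\mu\le0).$$

It is defined over a real number field and preserved by $G$. The *weight* of a nonzero vector is the greatest $\mu$ for which it lies in $U^{\ge\mu}$. All weights lie in $[-\frac12,1]$, and $1$ occurs.

If a linear form $\xi$ vanishes on $U^{>\mu}$, then

$$|\xi(x)|\le Q^{\mu+o(1)}. \tag{4.1}$$

For $\mu\ge0$ this is immediate from (3.8), since moderate quantities are at most $Q^{o(1)}$. For $\mu<0$, the form $\xi$ vanishes on the common kernel of the $H_i$ with $\omega_i\ge-2\mu$. So $\xi(x)^2=\xi(y)^2$ is at most a constant times the sum of these $H_i(y)$, and each of them is at most $Q^{2\mu+o(1)}$.

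The definition also gives

$$T(u,v,\cdot)=0\quad\text{if $u$ has weight $\mu>0$ and $v$ has weight greater than }-\mu/2. \tag{4.2}$$

In particular, $T$ vanishes on three vectors whose weights have a positive sum.

**(b) Semistability.** The terms used here are explained in [App. d]. Let $U'$ be a rational subspace of least dimension containing infinitely many terms, and keep only those terms. The estimate (4.1) passes to $U'$ and its rational quotients.

Suppose such a quotient had negative degree. In a basis adapted to its filtration, the product of the coordinates of $x$ would be at most $Q^{-\epsilon}$ for some $\epsilon>0$, while $|x|\le Q^2$. The Subspace Theorem [App. c] would contradict the choice of $U'$. So all rational quotients of $U'$ have non-negative degree.

The same holds for each $\gamma U'$ with $\gamma\in G$, and these spaces span $U$. None of them has a nonzero filtered map to a semistable space of negative slope. Hence all Harder–Narasimhan slopes of $U$ are non-negative.

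Suppose the first Harder–Narasimhan subspace $U^+$ had positive slope. By the tensor product theorem, $U^+\otimes U\otimes U$ would be an iterated extension of semistable spaces of positive slope. By (4.2), $T$ is a filtered map from it to $\mathbb Q$, placed in weight zero, so this map would vanish. Then $U^+$ would lie in the radical, which is impossible. Thus $U$ is semistable of slope zero.

**(c) A derivation.** Consider the rational filtered map

$$\Theta:\operatorname{End}U\to(U^*)^{\otimes3},\qquad
\Theta(Y)=T(Y\cdot,\cdot,\cdot)+T(\cdot,Y\cdot,\cdot)+T(\cdot,\cdot,Y\cdot).$$

Both spaces are semistable of slope zero. The image has degree at least zero for the quotient filtration, and at most zero for the induced filtration. The first filtration is contained in the second, so they coincide. This remains true after extending scalars to $\mathbb R$.

Take a basis adapted to the filtration of $U$, and let $Y_0$ multiply each basis vector by its weight. By (4.2), $\Theta(Y_0)$ is nonzero only on triples of basis vectors whose weights have a negative sum. So $\Theta(Y_0)$ has positive weight. It therefore equals $\Theta(Y_1)$ for some real $Y_1$ that strictly raises weights.

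The derivation $Y=Y_0-Y_1$ is block triangular, with distinct scalars on its diagonal blocks. Hence it is diagonalizable, and its eigenspaces $U^{(\mu)}$ split the filtration.

**(d) A component.** The form $T$ can be nonzero on three eigenspaces only if their eigenvalues add up to zero. By (4.2), the eigenvalues must then be $(\mu,-\mu/2,-\mu/2)$ for some $\mu\ge0$. So $U^{(1)}\oplus U^{(-1/2)}$ is an orthogonal summand. On it, the form $H=\sum_{\omega_i=1}H_i$ has kernel exactly $U^{(1)}$.

Let $W$ be a component in this summand. It is preserved by $Y$. Since $T$ does not vanish on $W$, it lies in neither of the two eigenspaces. Thus $H$ does not vanish on $W$, and $W$ is real [App. b]. Put $V=W\cap U^{(1)}\ne0$.

A real singular vector lies in $\ker H$, which gives (i). The derivation $2Y$ gives (ii). A subspace $N$ as in (iii) would lie in every $\ker H_i$, by (3.7). Its weights would be non-negative and would include $1$, contrary to semistability. Finally, $\sum t_iH_i\ge Q^{1-o(1)}H$ gives (iv). ∎

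## 5. THE UNITS

Let $W,V$ be as just found. Let $\Gamma$ be the stabilizer of $W$ in the absolute Galois group of $\mathbb Q$. It contains complex conjugation, denoted by $c$ or by a bar.

**THREE-BLOCK LEMMA:** $V$ has exactly three conjugates $V,V',\overline{V'}$ under $\Gamma$, and $W$ is their direct sum.

PROOF: **(a) Conjugates.** If $\Gamma$ fixed $V$, the distinct conjugates of $V$ over $\mathbb Q$ would lie in distinct components. Their span would then violate (iii). So there is a conjugate $V'=\sigma V\ne V$ with $\sigma\in\Gamma$.

Every $\Gamma$-conjugate $V''$ satisfies $T(V'',V'',\cdot)=0$. Thus $V''\cap\overline{V''}$ is spanned by real singular vectors, and by (i),

$$V''\cap\overline{V''}\subset V. \tag{5.1}$$

In particular, $V$ is the only conjugate fixed by $c$.

Real automorphisms of $T$ on $W$ preserve $V$, by (i), and so real derivations do. The space of derivations of $W$ is spanned by its real elements and is stable under $\Gamma$. Therefore every derivation preserves every $\Gamma$-conjugate of $V$.

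**(b) The space $V\cap V'$ is real.** Put $c'=\sigma c\sigma^{-1}$. Its only fixed conjugate is $V'$. Let $V_j=(c'c)^jV$, indexed modulo the length of this cycle. Then

$$cV_j=V_{-j},\qquad c'V_j=V_{1-j}.$$

The length is odd, since $c$ has only one fixed point. Hence $V'=V_{j_0}$, where $2j_0\equiv1$.

Applying powers of $c'c$ to (5.1) gives $V_{j+l}\cap V_{j-l}\subset V_j$. So the set

$$J=\{j\mid V\cap V'\subset V_j\}$$

is closed under taking midpoints, and it contains $0$ and $j_0$. The injection $j\mapsto(j+j_0)/2$ of $J$ into itself is onto, whence $-j_0\in J$. Thus $V\cap V'\subset V\cap\overline{V'}$. Equality follows by dimension.

**(c) Three commuting derivations.** Let $Y$ be the derivation in (ii), and let $D$ be its eigenspace for $-1$. Since $Y$ preserves $V'$,

$$V'=(V\cap V')\oplus E,\qquad E=V'\cap D\ne0 .$$

By (5.1), $E\cap\bar E=0$.

Condition (ii) asks for a solution of a linear system with algebraic coefficients. Conjugating an algebraic solution gives a derivation $Y'$ equal to $2$ on $V'$ and $-1$ on $W/V'$. It preserves $V$. Replace it by $Y'-\frac13[Y,Y']$, which is its block-diagonal part for $V\oplus D$. This is again a diagonalizable derivation with eigenvalues $2$ and $-1$, its eigenspace for $2$ is still $V'$, and it commutes with $Y$.

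The derivation $Y'$ preserves $\bar E$, so it equals $-1$ there. Likewise $\overline{Y'}$ equals $-1$ on $E$. It follows that $D=E\oplus\bar E\oplus E_0$, where both equal $-1$ on $E_0$.

The commutator of $Y'$ and $\overline{Y'}$ is thus a derivation that kills $D$ and preserves $V$. It maps $V$ into the radical, and so it is zero. By (b), $Y'$ and $\overline{Y'}$ have the same eigenspace $A=V\cap V'$ for $2$ in $V$. Write $V=A\oplus B$ accordingly. The joint eigenvalues are:

| | $A$ | $B$ | $E$ | $\bar E$ | $E_0$ |
|---|---|---|---|---|---|
| $Y$ | $2$ | $2$ | $-1$ | $-1$ | $-1$ |
| $Y'$ | $2$ | $-1$ | $2$ | $-1$ | $-1$ |
| $\overline{Y'}$ | $2$ | $-1$ | $-1$ | $2$ | $-1$ |

The only triples of columns with sum zero are $(A,E_0,E_0)$ and $(B,E,\bar E)$. So $W$ is the orthogonal sum of $A\oplus E_0$ and $B\oplus E\oplus\bar E$. Since $W$ is a component and $E\ne0$, we have $A=E_0=0$. Hence $W=V\oplus V'\oplus\overline{V'}$.

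As $V'$ was arbitrary, distinct conjugates meet only in zero. Any conjugate is preserved by $Y$ and $Y'$, so it is the sum of its intersections with these three spaces. It is therefore one of them. ∎

We now return to the sequence $\hat x$ of Section 3.

**REDUCTION LEMMA:** Along a subsequence, $\mathbb Q^{n+1}/R$ is an orthogonal sum of rational subspaces $U_0,U_1,\dots,U_s$, and the projection of $\hat x$ on $U_0$ is moderate. For each $j\ge1$:

(i) $U_j$ lies in the image of $S$. It is a vector space over $K_j$ for a cubic pair $K_j/k_j$, and $G(K_j/k_j)$ preserves $T$.

(ii) Call the eigenspaces of $K_j$ *blocks*. The projection on $U_j$ of any positive vector lies in the sum of the real blocks.

(iii) The projection of $\hat x$ on $U_j$ is $uv$, where $u\in G(K_j/k_j)$ and $v$ is a moderate sequence in a fixed lattice.

PROOF: If all the $t_i$ are moderate, take $U_0$ to be the whole space. Otherwise apply the Splitting Lemma with trivial $G$, as (3.1) permits. Let $U_1$ be the sum of the conjugates of $W$ over $\mathbb Q$. It is a rational orthogonal summand. It is spanned by the conjugates of $V$, so it lies in the image of $S$.

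Let $k$ and $K$ be the fields of definition of $W$ and $V$. Then $[K:k]=3$, and $U_1$ is, over $\mathbb C$, the direct sum of the conjugates $V^\iota$, one for each embedding $\iota$ of $K$. Let $a\in K$ act on $V^\iota$ as $\iota(a)$. This action commutes with the Galois group, so it is rational. The form $T$ is nonzero only on the three distinct blocks of one component. Thus elements of norm $1$ preserve it.

*Signature.* Let $W'$ be any component of $U_1$, and suppose that $H_e$ vanishes on it. Lift a real $v\in W'+\overline{W'}$ to $S$. Then $F(e+\epsilon v)=\epsilon^3F(v)$ is non-negative for small $\epsilon$ of both signs. So $F$ vanishes on $W'+\overline{W'}$, which is impossible.

Hence $H_e$ does not vanish on $W'$, and $W'$ is real [App. b]. Its three blocks are not all real, since (3.7) would put every real block in $\ker H_e$. So exactly one block is real, and $K/k$ is a cubic pair.

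If $r$ is positive, (3.7) gives $T(r,V^\iota,\cdot)=0$ for each real block $V^\iota$. The parts of $r$ in the non-real blocks of $U_1$ then lie in the radical. This proves (ii).

*Division by a unit.* Project the sequence on $U_1$, calling the result $x^1=\sum t_ir_i+y$. Replace each generator by its nonzero projections on the components. The sequence is still conical, and each generator now lies in one real block.

For each component $W'$, let $D'$ be the real part of the sum of its two non-real blocks. Let $\lambda$ be the greater of $1$ and the least eigenvalue of $\sum t_iH_i$ on $D'$. By (3.8), the $D'$-part of $y$ is at most $\lambda^{-1/2}$ times a moderate quantity.

By [App. e], choose $u\in G=G(K/k)$ whose eigenvalue on each real block is within a constant factor of the corresponding $\lambda$. On the other two blocks its eigenvalues have modulus of order $\lambda^{-1/2}$. Then

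$$v=u^{-1}x^1=\sum t_i'r_i+y',\qquad y'=u^{-1}y,$$

lies in a fixed lattice, and $y'$ is moderate. By invariance of $T$ we have $\sum t_i'H_i(y')=\sum t_iH_i(y)$, so $v$ is conical. The least eigenvalue of $\sum t_i'H_i$ on each $D'$ is now bounded.

A proper $G$-invariant rational subspace containing infinitely many terms $v$ would contain the corresponding terms $x^1$, contrary to (3.1). So if some $t_i'$ were large, the Splitting Lemma would apply to $v$ and $G$. Its subspace $V$ would lie in a real block, and its conclusion (iv) would contradict the bound on the least eigenvalue. Hence all the $t_i'$ are moderate, which proves (iii).

Finally, project $\hat x$ on the sum of the components outside $U_1$. The projected generators remain in the image of $S$, because $U_1$ lies there. Repeat the construction until the remaining coefficients are moderate. ∎

## 6. THE SOLUTIONS

**PROOF OF THEOREM 1:** Take any sequence in $X$ with $f(x)\le c$, and put $M=2$. Moderate now means bounded. Along a subsequence, the projection of $\hat x$ on $U_0$ is therefore constant, and so are the vectors $v=v_j$ of the Reduction Lemma. Each $v_j$ is nonzero, by (3.1).

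Identify $\mathbb Q^{n+1}/R$ with a rational complement of $R$. The coordinate $\tau$ vanishes on $R$ and $S$, hence on $U_1,\dots,U_s$. So the subsequence lies in a unit family, with $\varphi_j(u)=uv_j$. By orthogonality and invariance, $f$ is constant on that family. (If the normalization gives $n=0$, the family is a point.)

There are only countably many unit families. List those on which $f$ has a constant value at most $c$. If no finite number of them covered $\{x\in X\mid f(x)\le c\}$, we could choose $x_\nu$ in this set outside the first $\nu$ families. This sequence would have no subsequence in a single family, a contradiction. ∎

**PROOF OF THEOREM 2:** Suppose the theorem is false. Then there are feasible problems PI($b_\nu$) all of whose solutions have norm greater than $M_\nu^\nu$, where $M_\nu=2+|b_\nu|$. Choose solutions $x_\nu$. Some feasible point has norm $O(M_\nu)$ [App. f], so $f(x_\nu)$ is moderate.

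Along a subsequence, each coordinate of $Lx_\nu$ is always non-negative or always non-positive. Add these sign conditions to the inequalities defining $P$, and apply Sections 3–5. We shall construct moderate solutions.

**(a) Separating the large part.** Put $t=\sum_{j\le p}s_je_j$, so that $\hat x-t$ is moderate. A linear map that is moderate on $\hat x$ must vanish on $e_1,\dots,e_p$. This applies to the projection on $U_0$ and to the linear part of $L$. Each row of the latter has constant sign on $C$ and vanishes at $e$, so it vanishes on $S$.

Let $S'$ be the subspace of $S$ with zero projection on $U_0$. It contains $t$, and it maps onto $U_1\oplus\dots\oplus U_s$. Choosing a rational lift, write

$$S'=(S\cap R)\oplus U_1\oplus\dots\oplus U_s .$$

Take a rational complement $S''$ of $S'$ in $\mathbb Q^{n+1}$ whose image lies in $U_0$. Then $T(S',S'',\cdot)=0$, and

$$\hat x_\nu=x'_\nu+w_\nu,\qquad x'_\nu\in S'',\quad w_\nu\in S',$$

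with $x'_\nu$ and $w_\nu-t$ moderate. The $w_\nu$ have a common denominator, so we may suppose them congruent modulo integer vectors.

For $w\in S'$, let $w^\circ$ be obtained by deleting its parts in the non-real blocks. Since the $e_j$ with $j\le p$ are positive, $t^\circ=t$. Call a row $a_i$ *free* if it does not vanish on $S$. For a free row, $-a_it$ is large. After discarding finitely many terms, we therefore have

$$a_iw_\nu^\circ<0\quad\text{for all free rows}. \tag{6.1}$$

**(b) Rescaling at constant cost.**[^2] Fix an index $\mu$. We show that for every $N\ge1$ there is a rational $w\in S'$ with

$$w\equiv w_\mu,\qquad F(w)=F(w_\mu),\qquad |w|=O(N),\qquad a_iw\le-N\ \text{ for all free rows}. \tag{6.2}$$

The congruence is modulo integer vectors, and the implied constant depends on $\mu$.

[^2]: A similar use of recurrence, for inequalities in powers of integers, appears in [11].

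Write $w_\mu=z+v$, with $z\in S\cap R$ and $v\in U_1\oplus\dots\oplus U_s$. The units $\gamma$ in a subgroup of finite index of $\prod G(K_j/k_j)$ satisfy $\gamma v\equiv v$. The logarithms of their eigenvalues on the real blocks form a full lattice [App. e].

Given $\eta>0$, the numbers $\theta$ for which $(\theta,\dots,\theta)$ is within $\eta$ of this lattice have bounded gaps [App. a]. For such a $\theta\ge0$, take a corresponding $\gamma$ and put $\lambda=\exp\theta$. Choose $z'\equiv z$ in $S\cap R$ at bounded distance from $\lambda z$. Then $w=z'+\gamma v$ satisfies the first two conditions of (6.2), and

$$w/\lambda=w_\mu^\circ+O(\eta)+O(1/\lambda).$$

By (6.1), the other two conditions hold if $\eta$ is small and $\lambda$ lies between two suitable constant multiples of $N$.

**(c) Exchange.** For any $\nu$, use (6.2) with $N=1+\max_i|a_ix'_\nu|$. The point $x'_\nu+w$ is integral and satisfies the free constraints. It differs from $\hat x_\nu$ by a vector of $S$, so it gives the same values as $x_\nu$ to the other constraints and to $L$. It is therefore feasible for PI($b_\nu$), with cost $F(x'_\nu)+F(w_\mu)$.

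Optimality of $x_\nu$ gives $F(w_\nu)\le F(w_\mu)$. This holds for all $\mu$ and $\nu$, so all these numbers are equal. With $\mu$ fixed, the points just constructed are then solutions of moderate norm. This is the required contradiction.

An algorithm for PI(b) examines the integer points of norm at most $(2+|b|)^\kappa$. ∎

**PROOF OF THE COROLLARY:** By Theorem 2, each $b\in\mathcal D$ with $|b|\le N$ has a witness $x$ of norm $N^{O(1)}$. It belongs to one of the families of Theorem 1. Since the sum in (2.1) is direct, all conjugates of its units are $N^{O(1)}$. There are only $O((\log N)^r)$ choices for these units, and they can be listed from generators of the unit groups.

For each choice, what remains is an integer linear problem with a fixed matrix, which can be solved in polynomial time. If $L$ has one row, the values of $b$ for which this problem is feasible form a bounded number of progressions with a fixed difference [App. f].

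For a fixed difference, progressions of squares or of primes have bounded length. Both sets are too dense to be covered by $O((\log N)^r)$ of them. ∎

## 7. OBITER DICTA

The units cannot be omitted from Theorem 1. The form

$$x^3+2y^3+4z^3-6xyz,$$

which in dehomogenized form is used in [2], is the norm of $x+y\theta+z\theta^2$ for $\theta=\sqrt[3]2$. On the integers with $x\ge1$ and $y,z\ge0$, its minimum is $1$. The solutions are the coefficient vectors of $(1+\theta+\theta^2)^m$ for $m\ge0$.

Every cubic pair gives such an example. On the integers of $K$, minimize $\operatorname{Tr}_{k/\mathbb Q}N_{K/k}$ over a rational polyhedron on which all real embeddings are positive. Choose its recession cone to contain in its interior the vector with real embeddings $1$ and other embeddings $0$. By the inequality of the means, the solutions are exactly the elements of $G(K/k)$ in the polyhedron. There are infinitely many, by [App. a, e].

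Theorem 1 resembles Schmidt's theorem on norm form equations [14], whose solutions also fall into finitely many unit families. Here no norm form is given in advance. The boundedness of $f$ is what produces it.

The Subspace Theorem and the passage to subsequences make our results ineffective. Theorem 2 asserts that an algorithm exists for each fixed $f,P,L$, but it does not construct one from these data. **Whether a single algorithm solves all integer cubic programs is not settled here.**

There is a concrete obstacle. Adding the norm forms of three complex cubic fields and imposing one linear constraint expresses equations such as $p_l+q_m=r_n$, among recurrent sequences drawn from the three fields. We know of no general method for deciding these. What the Corollary does exclude is the usual route to undecidability, through one polynomial bounded below that represents an undecidable set.

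## 8. APPENDIX

**(a)** Let $d$ lie in the real span of a lattice, and let $\eta>0$. The real $\lambda$ for which $\lambda d$ is within $\eta$ of the lattice form a set with bounded gaps, by recurrence in a compact group. If a subspace $\mathcal E\subset\mathbb R^n$ lies in no rational hyperplane, then $\mathbb Z^n+\mathcal E$ is dense (Kronecker).

**(b)** Subspaces $W,W'$ are *orthogonal* if $T(W,W',\cdot)=0$. The projections $\pi$ of an orthogonal decomposition satisfy $T(\pi u,v,w)=T(u,\pi v,w)$. If the radical is zero, any two such maps commute, since

$$T(\pi\pi'u,v,w)=T(u,\pi v,\pi'w)=T(\pi'\pi u,v,w).$$

So there is a unique finest orthogonal decomposition over $\mathbb C$ (Harrison [10]). By uniqueness, its components are algebraic and are permuted by the Galois group. They are also permuted by automorphisms of $T$, and hence preserved by derivations.

If $r$ is positive and a component $W$ is not real, then $T(r,v,\bar v)=0$ for $v\in W$. Hence $W$ lies in the kernel of $H_r$.

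**(c)** The Subspace Theorem [14] concerns $m\ge2$ independent linear forms $\xi_i$ in $m$ variables, with algebraic coefficients. For $\epsilon>0$, the nonzero integer solutions of $|\xi_1(x)\cdots\xi_m(x)|\le|x|^{-\epsilon}$ lie in finitely many proper rational subspaces. In the case $m=1$ of Section 4, an integer tending to zero is eventually zero.

**(d)** Consider a rational vector space with a decreasing real-indexed filtration defined over a number field. Its *degree* is the sum of the weights of an adapted basis, and its *slope* is its degree divided by its dimension. Subspaces, quotients, duals and tensor products inherit filtrations. A map is *filtered* if it does not lower weights. The space is *semistable* if no nonzero rational subspace has greater slope.

Every such space has a unique chain of rational subspaces whose successive quotients are semistable with strictly decreasing slopes. This is its Harder–Narasimhan filtration. A rational filtered map from a semistable space to a semistable space of smaller slope is zero. Duals and tensor products of semistable spaces are semistable, and slopes add under tensor product.

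The tensor product theorem, and the use of slopes together with the Subspace Theorem, are due to Faltings and Wüstholz [8]. All these facts, and the comparison of filtrations used in Section 4(c), are treated in [4, Ch. I].

**(e)** Let $K/k$ be a cubic pair with $[k:\mathbb Q]=d$. By Dirichlet's unit theorem, $G(K/k)$ has rank $(2d-1)-(d-1)=d$. If $\iota,\iota',\bar\iota'$ lie over one embedding of $k$, with $\iota$ real, then $\iota(u)|\iota'(u)|^2=1$ for $u\in G(K/k)$. So the real embeddings of $u$ are positive and determine all its absolute values. Their logarithms therefore form a full lattice in $\mathbb R^d$.

**(f)** A feasible integer linear system with a fixed matrix and right side $b$ has a feasible point of norm $O(1+|b|)$ [15, Ch. 17]. Feasibility can be tested in polynomial time in fixed dimension [12]. By Presburger's elimination of quantifiers, the feasible right sides are described by a fixed Boolean combination of linear inequalities and congruences.
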